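# From Local to Global Network Identifiability with Generic FIR or Stable Strictly Proper Modules

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear dynamical networks of known topology in which all modules are unknown and only some nodes are excited or measured. Legat and Hendrickx characterized generic local identifiability at one frequency by a rank condition. Hansson recently showed that this condition can leave two solutions.

We prove that, for every topology, the same condition gives *global* identifiability of the whole network when the dynamics are generic in either of two senses. First, almost every finite impulse response (FIR) network with at least two taps per module is unique among FIR networks of all lengths. Second, an open dense set of stable strictly proper networks are unique among all networks with stable modules. Here we use the $H_2$ norm in discrete time and the $H_\infty$ norm in continuous time. The rank condition is also necessary when competing modules may be irrational. An example shows that local identifiability of a single module does not give the same guarantee.

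## I. INTRODUCTION

This paper concerns the recovery of the transfer functions, or modules, of a linear network from its input-output behavior. The signals $w$ of the $n$ nodes, the excitations $r$ and the measurements $y$ satisfy
$$w=G(z)w+Br,\qquad y=Cw. \tag{1}$$
The binary matrices $B$ and $C$ select a set $\mathcal B$ of excited nodes and a set $\mathcal C$ of measured nodes. The entry $G_{ij}$ is unknown if the edge $j\to i$ belongs to a known set $E$, and is zero otherwise. The question is whether $C(I-G)^{-1}B$ determines $G$.

The problem is well understood when every node is measured or every node is excited [2], [3]. The study of partial excitation and measurement began in [4]. For arbitrary topologies, Legat and Hendrickx [1] gave a rank test for generic *local* identifiability, which allows a discrete ambiguity. They worked at a single frequency and asked whether local and global identifiability coincide.

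Later work gave graph conditions [5], [6], and extended the local theory to analytic transfer functions [7] and to rational ones in an algebraic sense [8]. The local and global notions were shown to coincide for separable networks [9].

Hansson [10] then answered the question negatively. He found two six-node networks that pass the rank test and have exactly two solutions for almost all module values at one frequency. For one of them, he also built ambiguous pairs that are stable, strictly proper and of arbitrarily small spectral radius. These pairs cannot be excluded by a polynomial equation in the modules.

We show that a positive answer nevertheless holds for every topology. If the whole network passes the rank test of [1], then:

- almost every FIR network with at least two taps per module is unique among all FIR networks (Theorem IV.1);
- ambiguous networks are nowhere dense among stable strictly proper networks, for the $H_2$ norm in discrete time and the $H_\infty$ norm in continuous time (Theorem IV.2);
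- a Gaussian FIR network of length $L$ is unique among all networks with stable modules, except with probability exponentially small in $L$ (Corollary IV.1).

None of these results bounds the order of a competing network or asks it to be close to the true one. Both theorems have converses, in which competitors may be irrational. They thus strengthen the network form of the main theorem of [1] from local to global identifiability.

The reason is that a second solution is an algebraic function of the first, and this function is always singular at the zero network. Generic dynamics turn that singularity into a singularity of the competing modules.

**Assumptions:** As in [1], the matrix $C(I-G)^{-1}B$ is known exactly, no information on noise is used, and every edge carries an independent unknown module. Cycles and self-loops are allowed. Modules are not required to be rational unless we say so.

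## II. GLOBAL IDENTIFIABILITY

Let $m=|E|$. For $x\in\mathbb C^m$, let $G(x)$ be the network matrix with edge values $x$, and put
$$D(x)=\det(I-G(x)),\qquad T(x)=(I-G(x))^{-1},\qquad h(x)=CT(x)B.$$
The matrix $H=Dh$ is polynomial in $x$. By [1, Lemma IV.1], the Jacobian $K(x)$ of $h$ is the linear map
$$\delta\mapsto CT(x)\,G(\delta)\,T(x)B. \tag{2}$$
The rank condition is
$$\operatorname{rank}K(x)=m\quad\text{for almost all }x. \tag{R}$$
If it fails, the rank is less than $m$ everywhere. By [1, Corollary IV.1], (R) is equivalent to generic local identifiability of the network at one frequency.

We use the variable $\zeta=1/z$ in discrete time, and $\zeta=(1-s)/(1+s)$ in continuous time. A network is then a map $g(\zeta)$ with values in $\mathbb C^m$. Stable modules are holomorphic on the open unit disc $\mathbb D$, and FIR modules are polynomials.

**Definition 1.** Let $g:\Omega\to\mathbb C^m$ be holomorphic on a connected open set, with $D\circ g\not\equiv0$. A *companion* of $g$ on $\Omega$ is a holomorphic map $\tilde g:\Omega\to\mathbb C^m$ such that $D\circ\tilde g\not\equiv0$ and $h\circ\tilde g=h\circ g$ as meromorphic functions. We denote by $N(g,\Omega)$ the number of companions, including $g$ itself.

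Thus $N(g,\mathbb D)=1$ implies global identifiability among all networks with stable modules. Likewise, $N(g,\mathbb C)=1$ implies it among all FIR networks.

**Genericity:** For FIR networks, fix for each edge $e$ a finite set $J_e\subset\{0,1,2,\dots\}$ of *at least two* lags, and put
$$g_{\theta,e}(\zeta)=\sum_{k\in J_e}\theta_{e,k}\,\zeta^k. \tag{3}$$
"Almost all $\theta$" means all real $\theta$ outside the zero set of a nonzero polynomial. The exceptions are therefore lower-dimensional, as in [1].

Stable networks form an infinite-dimensional set, so we use open dense subsets instead. Let $\mathcal A$ consist of the continuous maps $g:\overline{\mathbb D}\to\mathbb C^m$ that are holomorphic on $\mathbb D$ and have real Taylor coefficients. Fix an open set $U\subset\mathbb C^m$ that contains $0$ and on which $D$ does not vanish. Define
$$\mathcal S_d=\{g\in\mathcal A:\ g(\overline{\mathbb D})\subset U,\ g(0)=0\},$$
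$$\mathcal S_c=\{g\in\mathcal A:\ g(\overline{\mathbb D})\subset U,\ g(-1)=0\}.$$
These are classes of stable strictly proper networks in discrete and continuous time. The choice $U=\{D\ne0\}$ imposes closed-loop stability, and a smaller $U$ can impose a spectral radius bound.

We give $\mathcal S_d$ the $H_2$ norm and $\mathcal S_c$ the supremum ($H_\infty$) norm. In both, norm convergence implies locally uniform convergence on $\mathbb D$.

## III. IDENTIFIABILITY AND SYMMETRIES

Throughout this section we assume (R). The two lemmas and the proposition are proved in the Appendix. The first lemma describes the ambiguity at one frequency. Write $y_0(x)=1/D(x)$ and $y_e(x)=x_e$ for $e=1,\dots,m$.

**Lemma III.1.** There are polynomials $P_0(x,Y),\dots,P_m(x,Y)$ and a nonzero polynomial $p(x)$, divisible by $D$, such that:

(a) if $D(x)D(\tilde x)\neq0$ and $h(\tilde x)=h(x)$, then $P_k(x,y_k(\tilde x))=0$ for every $k$;

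(b) if $p(x)\neq0$, then the leading coefficient in $Y$ of each $P_k$ is nonzero at $x$, and the roots of $P_k(x,\cdot)$ are simple.

On a ball $W$ where $p\ne0$, these roots are holomorphic functions of $x$. A *branch* on $W$ is a map $\varphi=(\varphi_1,\dots,\varphi_m)$ in which each $\varphi_e$ is one of the roots of $P_e$. There are finitely many branches, and the identity is one of them. Distinct branches differ at every point of $W$.

By (a) and the identity theorem, every companion $\tilde g$ of $g$ satisfies
$$\tilde g=\varphi\circ g\ \text{ on }V\text{, for a unique branch }\varphi, \tag{4}$$
whenever $V$ is connected and open and $g(V)\subset W$.

We call $g$ *regular* if $p\circ g\not\equiv0$. By (4), a regular map has finitely many companions. The next lemma shows that small perturbations cannot create more.

**Lemma III.2.** Let $\Omega$ and $\Omega_k$ be connected open subsets of $\mathbb C$, such that each compact subset of $\Omega$ lies in $\Omega_k$ for large $k$. Let $g_k$ be holomorphic on $\Omega_k$ and converge locally uniformly on $\Omega$ to a regular $g$. Then:

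(a) every sequence of companions of $g_k$ on $\Omega_k$ has a subsequence converging locally uniformly to a companion of $g$ on $\Omega$;

(b) two such convergent sequences that differ for every $k$ have different limits.

In particular, $N(g_k,\Omega_k)\le N(g,\Omega)$ for large $k$.

These lemmas use little of the network structure. That structure enters through the following key fact: $h$ has no nontrivial symmetry that is holomorphic at the zero network.

**Proposition III.1.** Let $\varphi$ be a holomorphic map from a connected open neighborhood of $0\in\mathbb C^m$ to $\mathbb C^m$. If $D\circ\varphi\not\equiv0$ and $h\circ\varphi=h$, then $\varphi$ is the identity.

## IV. NECESSARY AND SUFFICIENT CONDITIONS FOR GLOBAL IDENTIFIABILITY

We now state the main results, for an arbitrary graph and arbitrary sets $\mathcal B,\mathcal C$.

**Theorem IV.1 (FIR networks).** Consider the family (3), with at least two lags per edge.

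(i) Suppose (R) holds. For almost all $\theta$, no other FIR network, of any length, has the input-output map of $g_\theta$. Moreover, there is $\rho>0$, depending on $\theta$, such that uniqueness holds among all networks with impulse responses $O(\rho^t)$.

(ii) Suppose (R) fails. For almost all $\theta$ and every $\rho>0$, a continuum of real, possibly irrational, networks with impulse responses $O(\rho^t)$ have the input-output map of $g_\theta$.

**Theorem IV.2 (stable networks).** Let $\mathcal S$ be $\mathcal S_d$ with the $H_2$ norm, or $\mathcal S_c$ with the $H_\infty$ norm.

(i) If (R) holds, then $N(g,\mathbb D)=1$ for all $g$ in an open dense subset of $\mathcal S$.

(ii) If (R) fails, then every $g$ in an open dense subset of $\mathcal S$ has a continuum of companions in $\mathcal S$, arbitrarily close to it.

Polynomials in $\zeta$ are dense in $\mathcal S$. Hence the conclusion of (i) also holds on an open dense subset of the *rational* networks in $\mathcal S$.

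Both converses follow from one construction.

**Lemma IV.1.** If (R) fails, there is a nonzero real polynomial vector field $v$ on $\mathbb C^m$, with $v(0)=0$, whose flow $\Phi_t$ has the following property. If $g$ is bounded and holomorphic on $\Omega$ and $v\circ g\not\equiv0$, then the maps $\Phi_t\circ g$, for small real $t$, are pairwise distinct companions of $g$.

**Proof:** The matrix $K$ has a nonzero kernel vector over $\mathbb Q(x)$. Clear its denominators and multiply by $x_1D$ to obtain $v$. On any ball, $\Phi_t$ is defined and holomorphic for small $t$.

The zeros of $D$ are equilibria, so a trajectory starting in $\{D\neq0\}$ stays there. Along it, the derivative of $h$ is $Kv=0$. Hence $\Phi_t\circ g$ is a companion. If $v(g(\zeta_0))\ne0$, then $t\mapsto\Phi_t(g(\zeta_0))$ is injective near $0$. ∎

**Proof of Theorem IV.1:** The map $\theta\mapsto g_\theta(1)$ is linear and onto $\mathbb R^m$, so $v(g_\theta(1))\ne0$ for almost all $\theta$. Part (ii) follows from Lemma IV.1 on the disc of radius $2/\rho$. We now assume (R).

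*Step 1: a degree bound.* Let $\kappa$ bound the total degrees in $x$ of the $P_e$. Let $g$ be a regular polynomial map of degree at most $L$, and $\tilde g$ a companion on $\mathbb C$. The equation $P_e(g,\tilde g_e)=0$ has polynomial coefficients of degree at most $\kappa L$, and its leading coefficient is not identically zero. Cauchy's root bound gives $\tilde g_e=O(|\zeta|^{\kappa L})$. Thus $\tilde g$ is a polynomial of degree at most $\kappa L$.

*Step 2: an identifiable line.* Fix $x_0$ with $p(x_0)\ne0$. For a branch $\varphi$ near $x_0$, let $V_\varphi$ be the set of $u\in\mathbb C^m$ for which $t\mapsto\varphi(x_0+tu)$ extends to a companion of $t\mapsto x_0+tu$ on $\mathbb C$.

Expand $\varphi$ and $(H\circ\varphi)D-H\,(D\circ\varphi)$ in homogeneous polynomials around $x_0$. At each $u\in V_\varphi$, the terms of the first expansion of degree above $\kappa$ vanish, by Step 1. So do all terms of the second.

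If $V_\varphi$ lies in no proper algebraic set, these terms vanish identically. Then $\varphi$ is a polynomial map with $D\circ\varphi\not\equiv0$ and $h\circ\varphi=h$, so it is the identity by Proposition III.1.

We can therefore choose $u$ outside all the sets $V_\varphi$ with $\varphi\neq\mathrm{id}$. By (4), the regular line $\ell(t)=x_0+tu$ has $N(\ell,\mathbb C)=1$.

*Step 3: an open set of identifiable networks.* Allow complex $\theta$. Using two lags per edge, choose $\theta^\varepsilon=O(1/\varepsilon)$ such that
$$g_{\theta^\varepsilon}(1)=x_0,\qquad g_{\theta^\varepsilon}'(1)=u/\varepsilon.$$
Then $g_{\theta^\varepsilon}(1+\varepsilon t)=\ell(t)+O(\varepsilon)$ on compact sets. Lemma III.2 gives $N(g_{\theta^\varepsilon},\mathbb C)=1$ for some small $\varepsilon$. A second application gives $N(g_\theta,\mathbb C)=1$ for all $\theta$ near $\theta^\varepsilon$.

*Step 4: genericity.* Let $Z$ be the set of complex $\theta$ for which $g_\theta$ is regular and $N(g_\theta,\mathbb C)>1$. By Step 1, $Z$ is the projection of a set defined by polynomial equations and inequations in $\theta$ and finitely many coefficients of $\tilde g$. It is thus constructible, by Chevalley's theorem.

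A constructible set is either dense in the Euclidean topology or contained in a proper algebraic set. Step 3 excludes the first case. The nonregular $g_\theta$ satisfy the nontrivial equation $p(g_\theta(1))=0$. A nonzero polynomial does not vanish at all real points, so $N(g_\theta,\mathbb C)=1$ for almost all real $\theta$.

Finally, apply Lemma III.2 with $g_k=g_\theta$, $\Omega=\mathbb C$ and $\Omega_k=\{|\zeta|<k\}$. It gives $N(g_\theta,\Omega_k)=1$ for some $k$, and we take $\rho=1/k$. ∎

For Theorem IV.2, we add a small, lightly damped resonance at a frequency where the network is close to zero. If a second solution survived every such perturbation, its branch would be holomorphic at $0$.

We use Forelli's theorem [11, Theorem 4.4.5] in the following form. A function on a ball is holomorphic if it is holomorphic near the center and on each complex line through the center.

**Proof of Theorem IV.2:** Call $f\in\mathcal A$ *admissible* if $f(0)=f(-1)=0$. For $g\in\mathcal S$, adding an admissible $f$ of small supremum norm gives a nearby element of $\mathcal S$. The admissible perturbations
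$$\zeta(1+\zeta)(\alpha+\beta\zeta),\qquad\alpha,\beta\in\mathbb R^m, \tag{5}$$
can change the value at a given nonreal point by any small complex vector. So, for any nonzero polynomial map $Q$, the set $\{g:Q\circ g\not\equiv0\}$ is open and dense in $\mathcal S$.

Part (ii) follows from Lemma IV.1 with $Q=v$. Indeed, $\Phi_t$ is real, fixes $0$, and tends to the identity uniformly on compact sets.

Now assume (R). The set of regular $g$ with $N(g,\mathbb D)=1$ is open by Lemma III.2. We show that it meets any nonempty open set $\mathcal V\subset\mathcal S$.

Let $\nu$ be the least value of $N(\cdot,\mathbb D)$ on the regular elements of $\mathcal V$. By Lemma III.2, we can shrink $\mathcal V$ so that all its elements are regular and have exactly $\nu$ companions. Suppose that $\nu\ge2$.

*Step 1: choice of a frequency.* The set $\mathcal V$ contains some $g^0$ with $g^0(-1)=0$. This is automatic in $\mathcal S_c$. In $\mathcal S_d$, compose any element of $\mathcal V$ with
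$$\chi_\varepsilon(\zeta)=\frac{\zeta(1+\zeta)}{1+\zeta+\varepsilon},\qquad\varepsilon>0.$$
We have $|\chi_\varepsilon(\zeta)|\le|\zeta|$ on $\overline{\mathbb D}$, $\chi_\varepsilon(-1)=0$, and $\chi_\varepsilon(\zeta)\to\zeta$ for $\zeta\neq-1$. The compositions lie in $\mathcal S_d$ and converge to that element in $H_2$, by dominated convergence.

Choose $\delta>0$ such that $g^0+f\in\mathcal V$ for all admissible $f$ with $\|f\|_\infty<3\delta$. Choose a nonreal $\zeta_0$ on the unit circle with $|g^0(\zeta_0)|<\delta$. A perturbation (5) of norm less than $\delta$ gives $g\in\mathcal V$ for which $x_0=g(\zeta_0)$ satisfies
$$|x_0|<\delta,\qquad p(x_0)\ne0.$$

Let $W$ be a ball of center $x_0$ and radius $r$ on which $p\neq0$. Choose $\eta<\min(1,|\zeta_0-\bar\zeta_0|)$ such that $|g-x_0|<r/2$ on
$$V=\mathbb D\cap\{|\zeta-\zeta_0|<\eta\}.$$
Fix a companion $\tilde g\ne g$. By (4), $\tilde g=\varphi\circ g$ on $V$ for a branch $\varphi\ne\mathrm{id}$. Note that $D\circ\varphi\not\equiv0$.

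*Step 2: adding a resonance.* Fix $u\in\mathbb C^m$ with $|u|<\delta$, and put
$$b_\varepsilon(\zeta)=\frac{\zeta(1+\zeta)}{\zeta_0(1+\zeta_0)}\cdot\frac{2\varepsilon}{1+\varepsilon-\zeta/\zeta_0},\qquad f_\varepsilon(\zeta)=u\,b_\varepsilon(\zeta)+\bar u\,\overline{b_\varepsilon(\bar\zeta)}.$$
The map $f_\varepsilon$ is admissible. On $\overline{\mathbb D}$,
$$\left|\frac{2\varepsilon}{1+\varepsilon-\zeta/\zeta_0}\right|\le\min\left(2,\frac{2\varepsilon}{|\zeta-\zeta_0|}\right). \tag{6}$$
The two terms of $f_\varepsilon$ therefore concentrate at the distinct points $\zeta_0$ and $\bar\zeta_0$, and $\limsup_{\varepsilon\to0}\|f_\varepsilon\|_\infty\le2|u|$. Thus $g_\varepsilon=g+f_\varepsilon$ lies in $\mathcal V$ for small $\varepsilon$. Also, $g_\varepsilon\to g$ locally uniformly on $\mathbb D$.

By Lemma III.2, along a sequence $\varepsilon\to0$, the $\nu$ companions of $g_\varepsilon$ converge to $\nu$ distinct companions of $g$. These are all the companions of $g$. Hence some companions $\tilde g_\varepsilon$ of $g_\varepsilon$ converge to $\tilde g$.

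By (6), there is a constant $a$ such that, for small $\varepsilon$, we have $|f_\varepsilon|<r/2$ on the connected set
$$V_\varepsilon=\mathbb D\cap\{a\varepsilon<|\zeta-\zeta_0|<\eta\}.$$
So $g_\varepsilon(V_\varepsilon)\subset W$, and (4) expresses $\tilde g_\varepsilon$ on $V_\varepsilon$ through a single branch. Convergence at one fixed point of $V$ identifies this branch for small $\varepsilon$:
$$\tilde g_\varepsilon=\varphi\circ g_\varepsilon\quad\text{on }V_\varepsilon. \tag{7}$$

*Step 3: rescaling.* Substitute $\zeta=\zeta_0(1-\varepsilon s)$. The disc $\mathbb D$ becomes $\{|1-\varepsilon s|<1\}$, and these sets exhaust the half-plane $\Pi=\{\operatorname{Re}s>0\}$. In the variable $s$, the maps $g_\varepsilon$ converge locally uniformly to
$$x_0+\frac{2u}{1+s}.$$
This map is regular because $p(x_0)\ne0$. By Lemma III.2, a subsequence of the rescaled $\tilde g_\varepsilon$ converges to a companion of it on $\Pi$. By (7), this companion equals $\varphi(x_0+2u/(1+s))$ for $|s|>a$.

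Put $t=2/(1+s)$. We have shown that $t\mapsto\varphi(x_0+tu)$ continues from $t=0$ to the disc $|t-1|<1$, as a companion of $t\mapsto x_0+tu$.

*Step 4: conclusion.* Replacing $u$ by $\omega u$, with $|\omega|=1$, gives a continuation to each disc $|t-\omega|<1$. These discs cover $0<|t|<2$. Any nonempty intersection of two of them is convex and has $0$ on its boundary, so the continuations agree.

Thus $\varphi$ extends holomorphically along every complex line through $x_0$ in the ball $|x-x_0|<\delta$, and it preserves $h$ along these lines. By Forelli's theorem, the extension is holomorphic on the ball. The ball contains $0$, so Proposition III.1 gives $\varphi=\mathrm{id}$, a contradiction. Hence $\nu=1$. ∎

An open dense set need not have full measure in a family of fixed order. The next result gives a probabilistic counterpart for growing order. It does not impose closed-loop stability.

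**Corollary IV.1.** Assume (R) and fix $\sigma>0$. Let
$$g(\zeta)=\frac{\sigma}{\sqrt L}\sum_{k=1}^L\xi_k\zeta^k,$$
where the $\xi_k$ are independent standard Gaussian vectors in $\mathbb R^m$. There is $c>0$ such that, for all large $L$, $N(g,\mathbb D)=1$ with probability at least $1-e^{-cL}$.

**Proof:** Theorem IV.2 and a conformal map give a regular $f^*$ on $\Pi$ with $N(f^*,\Pi)=1$. There are a closed disc $Q\subset\Pi$ and $\varepsilon>0$ such that $N(f,\Pi)=1$ for every holomorphic $f$ on $\Pi$ with $\|f-f^*\|<2\varepsilon$, in the norm of $L^2(Q)$. Otherwise, exhausting $\Pi$ by discs would give a sequence contradicting Lemma III.2.

Put $f_\omega(s)=g(e^{\mathrm i\omega-s/L})$ and
$$F(\xi)=\sum_{j=1}^L\max\left(0,\ 2\varepsilon-\|f_{2\pi j/L}-f^*\|\right).$$
A second companion of $g$ on $\mathbb D$ would give one of each $f_\omega$ on $\Pi$. So $F>0$ implies $N(g,\mathbb D)=1$.

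Let $L\to\infty$, with $\omega$ varying arbitrarily in $[\pi/3,2\pi/3]$. The components of $f_\omega$ are independent Gaussian processes, and each component $f$ satisfies
$$\mathbb E\,f(s)\overline{f(s')}\to\sigma^2\int_0^1e^{-\tau(s+\bar s')}d\tau,\qquad\mathbb E\,f(s)f(s')\to0.$$
The bound $\mathbb E|f(s)|^2\le\sigma^2$ and Montel's theorem give tightness for locally uniform convergence. So each component converges in law to $\sigma\int_0^1e^{-\tau s}\,dZ(\tau)$, with $Z$ a complex Brownian motion.

The support of this Gaussian law is the closure of its Cameron–Martin space [12, Theorem 3.6.1], which consists of the Laplace transforms of $L^2(0,1)$. This closure contains $e^{-\tau s}$ for $0\le\tau\le1$, and hence all polynomials, by differentiation at $\tau=0$. By Runge's theorem it contains every holomorphic function on $\Pi$.

The probability that $\|f_\omega-f^*\|<\varepsilon$ is therefore bounded below by a positive constant, uniformly for large $L$ and $\omega\in[\pi/3,2\pi/3]$. Thus $\mathbb EF\ge c_1L$ for some $c_1>0$.

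The discrete Parseval identity gives $\sum_j|f_{2\pi j/L}(s)|^2\le\sigma^2|\xi|^2$ on $\Pi$. By Cauchy–Schwarz, $F$ is Lipschitz with constant $\Lambda=\sigma\sqrt{L\operatorname{area}(Q)}$. Gaussian concentration [13, Theorem 5.6] now gives
$$\Pr(F=0)\le\exp\left(-\frac{(\mathbb EF)^2}{2\Lambda^2}\right)\le e^{-cL}.\qquad∎$$

## V. EXAMPLES

**Hansson's network.** The first example of [10] has three excited and three measured nodes. They are joined by a $3\times3$ forward block $X$ with zero diagonal and a diagonal return block $Y$. Its second solution has
$$\tilde Y_{11}=Y_{11}-2(X^{-1})_{11}=Y_{11}+\frac{2X_{23}X_{32}}{\det X}.$$
This is singular at the zero network, as Proposition III.1 predicts. It is unstable as soon as $\det X(\zeta)$ has a zero in $\mathbb D$ at which $X_{23}X_{32}\neq0$. In the stable ambiguous pair of [10], this determinant vanishes only at $\zeta=0$.

The example also shows that two of our hypotheses cannot be dropped. With $J_e=\{0\}$ the network is static, and Theorem IV.1(i) would fail. Moreover, every stable network uniformly close to a generic constant one has a second solution with stable modules. So Theorem IV.2(i) would fail in the supremum norm without strict properness.

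**A single module.** Theorem IV.1 of [1] also tests individual edges. That test does not become global under our assumptions.

Take excited nodes $b_0,\dots,b_3$, measured nodes $c_0,\dots,c_3$, and four nodes $i_0,i_1,o_0,o_1$ that are neither. Read the indices $k,l$ modulo $4$, and let $[k]$ be the parity of $k$. The edges are:

- $b_k\to i_{[k]}$, with value $\beta_k$;
- $i_a\to o_{a'}$ for all $a,a'\in\{0,1\}$, with value $\mu_{a'a}$;
- $o_{[l]}\to c_l$, with value $\gamma_l$;
- $b_k\to c_l$ for $l\notin\{k,k+1\}$, with value $d_{lk}$.

Put $\pi_{lk}=\gamma_l\mu_{[l][k]}\beta_k$. Then $h_{lk}=\pi_{lk}$ for $l\in\{k,k+1\}$, and $h_{lk}=\pi_{lk}+d_{lk}$ otherwise. Substitution gives
$$(h_{20}-d_{20})^2=\left(\frac{h_{21}h_{10}}{h_{11}}\right)^2\prod_{k=0}^3\frac{h_{kk}}{h_{k+1,k}}.$$
So $d_{20}$ is generically locally identifiable.

Now change the signs of $\beta_0,\beta_1,\gamma_1,\gamma_2,\mu_{00}$, and call the new products $\tilde\pi_{lk}$. The eight products with $l\in\{k,k+1\}$ are unchanged, while $\tilde\pi_{20}=-\pi_{20}$. Replacing each $d_{lk}$ by $d_{lk}+\pi_{lk}-\tilde\pi_{lk}$ preserves $h$ and changes $d_{20}$ by $2\pi_{20}$.

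This map is polynomial and fixes $0$, so it preserves FIR, stable and strictly proper modules. Hence $d_{20}$ is ambiguous whenever $\pi_{20}\not\equiv0$.

## VI. CONCLUSION

When all modules are unknown, the whole-network rank condition of [1] gives global identifiability of generic FIR networks and of generic stable strictly proper networks, in the senses of Theorems IV.1 and IV.2. A positive whole-network answer from the randomized algorithm of [1] therefore certifies these global properties, at no extra cost.

Two questions remain. One is to find the corresponding criterion for a single module, or for networks with known modules. The other is to determine how accurately the input-output map must be estimated to reject the spurious solutions.

## REFERENCES

[1] A. Legat and J. M. Hendrickx, "Local network identifiability with partial excitation and measurement," *IEEE CDC*, 2020. arXiv:2010.04538.

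[2] H. H. M. Weerts, P. M. J. Van den Hof and A. G. Dankers, "Identifiability of linear dynamic networks," *Automatica*, vol. 89, 2018.

[3] J. M. Hendrickx, M. Gevers and A. S. Bazanella, "Identifiability of dynamical networks with partial node measurements," *IEEE Trans. Autom. Control*, vol. 64, 2019.

[4] A. S. Bazanella, M. Gevers and J. M. Hendrickx, "Network identification with partial excitation and measurement," *IEEE CDC*, 2019.

[5] A. Legat and J. M. Hendrickx, "Path-based conditions for local network identifiability," *IEEE CDC*, 2021.

[6] X. Cheng, S. Shi, I. Lestas and P. M. J. Van den Hof, "A necessary condition for network identifiability with partial excitation and measurement," *IEEE Trans. Autom. Control*, vol. 68, 2023.

[7] A. Legat, *Generic Local Identifiability in Dynamical Networks: From Algebraic Characterization to Algorithms for Signal Selection*, Ph.D. thesis, UCLouvain, 2025.

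[8] A. Hansson, J. V. Galvão da Mata and M. S. Andersen, "Informativity and identifiability for identification of networks of dynamical systems," arXiv:2602.20107, 2026.

[9] A. Legat and J. M. Hendrickx, "Combinatorial characterization for global identifiability of separable networks with partial excitation and measurement," *IEEE CDC*, 2023.

[10] A. Hansson, "Generic local identifiability does not imply generic global identifiability in linear dynamic networks," arXiv:2610.18228, 2026.

[11] W. Rudin, *Function Theory in the Unit Ball of $\mathbb C^n$*, Springer, 1980.

[12] V. I. Bogachev, *Gaussian Measures*, American Mathematical Society, 1998.

[13] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

[14] T. Duff, V. Korotynskiy, T. Pajdla and M. Regan, "Using monodromy to recover symmetries of polynomial systems," arXiv:2312.12685, 2023.

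## APPENDIX

### A. Proof of Lemma III.1

By (R) and the Jacobian criterion, the field generated over $\mathbb C$ by the entries of $h$ has transcendence degree $m$. Each $y_k$ is therefore algebraic over it. Clearing denominators in the minimal polynomial gives polynomials $a_{kl}$ with
$$\sum_l a_{kl}(h(x))\,y_k(x)^l=0\qquad\text{whenever }D(x)\neq0.$$
Let $P_k(x,Y)$ be $\sum_la_{kl}(h(x))Y^l$, multiplied by a power of $D$ that makes it polynomial. Evaluating the displayed identity at $\tilde x$ proves (a).

Minimal polynomials are separable in characteristic zero, so the discriminant of each $P_k$ in $Y$ is nonzero. Let $p$ be the product of $D$, these discriminants and the leading coefficients. This proves (b). ∎

### B. Proof of Lemma III.2

Each point of $\Omega$ is the center of a closed disc in $\Omega$ whose boundary circle contains no zero of $p\circ g$. On that circle, for large $k$, the coefficients of every $P_l(g_k,\cdot)$ are uniformly bounded, and the leading ones are bounded away from zero.

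Let $\tilde g_k$ be companions of $g_k$. By Lemma III.1(a), on the circle $\tilde g_k$ is uniformly bounded and $D\circ\tilde g_k$ is uniformly bounded away from zero. These bounds hold first outside the finitely many possible zeros of $D\circ\tilde g_k$, and then everywhere on the circle by continuity.

The maximum principle and Montel's theorem give a subsequence with a locally uniform limit $\tilde g$. The lower bound gives $D\circ\tilde g\not\equiv0$. The identity $H(\tilde g_k)D(g_k)=H(g_k)D(\tilde g_k)$ passes to the limit, which proves (a).

For (b), take $\zeta_0$ with $p(g(\zeta_0))\ne0$. By (4), distinct companions of $g_k$ are given near $\zeta_0$ by distinct branches on a fixed ball around $g(\zeta_0)$. Along a subsequence, these two branches do not depend on $k$. Their values at $g(\zeta_0)$ differ, so the limits differ. ∎

### C. Proof of Proposition III.1

We show that $\varphi$ fixes $0$ and has derivative $I$ there, and then iterate it. Three ingredients are known. Symmetries inherit the scalings of a polynomial system, a fact exploited in [14]. Every non-isolated node must be excited or measured [4]. The iteration argument is H. Cartan's [11, Theorem 2.1.1].

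Let $\Gamma$ be the set of germs at $0$ of maps satisfying the hypotheses. Each $\varphi_e$ is a root of $P_e$ in the integral domain of holomorphic germs. Hence **$\Gamma$ is finite**. Fix $\varphi\in\Gamma$. We write $\mathbf e_k$ for standard basis vectors.

*Step 1: weights.* An invertible diagonal matrix $\Lambda$ acts on $\mathbb C^m$ by $G(\Lambda\cdot x)=\Lambda G(x)\Lambda^{-1}$. This preserves $D$ and multiplies each entry of $h$ by a nonzero constant. So $x\mapsto\Lambda^{-1}\cdot\varphi(\Lambda\cdot x)$ belongs to $\Gamma$.

Give the variable of the edge $j\to i$ the weight $\mathbf e_i-\mathbf e_j\in\mathbb Z^n$, and add weights over the factors of a monomial. The conjugation multiplies each Taylor coefficient of $\varphi_e$ by a Laurent monomial in $\Lambda$. Its exponent is the weight of the corresponding monomial minus that of $x_e$. Since $\Gamma$ is finite,
$$\text{every monomial occurring in }\varphi_e\text{ has the weight of }x_e. \tag{8}$$

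*Step 2: nodes.* Consider a node $k$, and put
$$\Delta_1=\mathbf e_k\mathbf e_k^T(I-G),\qquad\Delta_2=(I-G)\mathbf e_k\mathbf e_k^T.$$
Then $CT\Delta_1TB=0$ if $k\notin\mathcal B$, and $CT\Delta_2TB=0$ if $k\notin\mathcal C$.

If $k$ has a self-loop, both matrices are nonzero and supported on $E$. So (R) forces $k\in\mathcal B\cap\mathcal C$. If $k$ has no self-loop and is not isolated, $\Delta_1-\Delta_2$ is supported on $E$ and generically nonzero. So $k\in\mathcal B\cup\mathcal C$.

*Step 3: edges from $\mathcal C$ to $\mathcal B$.* Differentiating $h\circ\varphi=h$ gives, at generic $x$,
$$K(\varphi(x))\,\varphi'(x)=K(x).$$
Hence $K(\varphi(x))$ has rank $m$. Let $e$ be an edge $j\to i$ with $j\in\mathcal C$ and $i\in\mathcal B$. By (2), its column in $K$ is $T_{\mathcal C,i}T_{j,\mathcal B}$, which involves only entries of $h$. Therefore $K(\varphi(x))\mathbf e_e=K(x)\mathbf e_e$, and it follows that
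$$\partial\varphi/\partial x_e=\mathbf e_e. \tag{9}$$
By Step 2, this includes every self-loop.

We can now show that $\varphi(0)=0$. Set all variables other than those of self-loops to zero. By (8), $G(\varphi(x))$ is diagonal. By (9), its entry at a self-loop $k$ is $x_{kk}+a_k$ for a constant $a_k$. The entry $T_{kk}=1/(1-x_{kk})$ belongs to $h$, and comparison at generic self-loop values gives $a_k=0$.

Thus $\varphi(0)=0$, and $\Gamma$ is closed under composition. Edges that are not self-loops have distinct nonzero weights. So (8) and (9) show that $\varphi'(0)$ is diagonal. Denote its entries by $c_e$. We already know that $c_e=1$ for edges from $\mathcal C$ to $\mathcal B$.

*Step 4: edges from $\mathcal B$ to $\mathcal C$.* Let $e$ be $j\to i$, with $j\in\mathcal B$, $i\in\mathcal C$ and $i\ne j$. Then $T_{ij}=x_e+O(|x|^2)$ is an entry of $h$, so $c_e=1$.

*Step 5: edges from $\mathcal B\setminus\mathcal C$ to $\mathcal B$.* Let $e$ be such an edge $j\to i$. The node $j$ has no self-loop. Let $O$ be its set of out-neighbors, and let $S\subset\mathbb C^m$ be the subspace where all edges incident to $j$ vanish.

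We claim that $T_{\mathcal C,O}(x)$ has full column rank for almost all $x\in S$. One such point suffices. Choose $x^*$ with $D(x^*)\neq0$ and $\operatorname{rank}K(x^*)=m$, whose coordinate projection $x$ onto $S$ also has $D(x)\ne0$. Write
$$G(x^*)=G(x)+\mathbf e_j\alpha^T+\tau\,\mathbf e_j^T,$$
where $\alpha_j=0$ and $\tau$ is supported on $O$.

Suppose that $CT(x)u=0$ for a nonzero $u$ supported on $O$. Put $y=T(x)u$ and $\beta=\alpha^Ty$. Then $y\ne0$, $y_j=0$, and
$$(I-G(x^*))(y+\beta\mathbf e_j)=u-\beta\tau.$$
The right-hand side is thus nonzero, and it is supported on $O$. So $\Delta=(u-\beta\tau)\mathbf e_j^T$ is nonzero and supported on $E$. Since $j\notin\mathcal C$,
$$CT(x^*)\Delta=C(y+\beta\mathbf e_j)\mathbf e_j^T=0.$$
This contradicts the rank of $K(x^*)$ and proves the claim.

For $x\in S$ and $t\in\mathbb C^O$, let $(x,t)$ be obtained by giving the edges leaving $j$ the values $t$. The edges entering $j$ remain zero. For a monomial in these variables, the $j$-th coordinate of its weight is minus its degree in $t$. So (8) gives, near $0$,
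$$\varphi(x)\in S,\qquad\varphi(x,t)=(\varphi(x),M(x)t),$$
for a holomorphic matrix $M$ with $M_{ii}(0)=c_e$.

No nonzero edge enters $j$, and $j\notin\mathcal C$, so $T_{\mathcal C,j}(x,t)=T_{\mathcal C,O}(x)\,t$. This is a column of $h$, and its invariance gives
$$T_{\mathcal C,O}(x)=T_{\mathcal C,O}(\varphi(x))\,M(x).$$
By the claim, both $T_{\mathcal C,O}(x)$ and $T_{\mathcal C,O}(\varphi(x))$ have full column rank for generic $x\in S$. Their columns indexed by $i$ coincide because $i\in\mathcal B$. Hence $M(x)\mathbf e_i=\mathbf e_i$, and letting $x\to0$ gives $c_e=1$.

*Step 6: conclusion.* Reversing all edges and exchanging $\mathcal B$ with $\mathcal C$ transposes $h$ and preserves (R). Step 5 then gives $c_e=1$ for edges from $\mathcal C$ to $\mathcal C\setminus\mathcal B$. By Step 2, every edge has now been covered, so $\varphi'(0)=I$.

Suppose that $\varphi\neq\mathrm{id}$. Write $\varphi(x)=x+\psi(x)+O(|x|^{d+1})$, where $\psi\neq0$ is homogeneous of degree $d\ge2$. The $k$-th iterate of $\varphi$ is
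$$x+k\,\psi(x)+O(|x|^{d+1}).$$
These iterates are pairwise distinct elements of the finite set $\Gamma$, a contradiction. So $\varphi$ is the identity near $0$, and hence on its connected domain. ∎
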